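# Online Correntropy Regression Is Optimal for Every Linear Functional, Kernel and Design Exactly When the Noise Is Symmetric

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze online gradient descent for the maximum correntropy criterion (MCC) in a reproducing kernel Hilbert space (RKHS), with a fixed scaling parameter and no moment condition on the noise. Under symmetric noise and a mild identifiability condition, we prove that this nonconvex algorithm linearizes. With step size $\eta$ and $T$ observations, every linear statistic of its fluctuations agrees with that of a least squares recursion up to a relative error of order $\sqrt{\eta\log T}$, for arbitrary inputs and in any dimension. Consequently, a single averaged run estimates every bounded linear functional of a target in the RKHS with minimax accuracy, up to a constant, at any prescribed failure probability below $1/T$. Neither the step size nor the constant depends on the kernel, the design or the functional. Symmetry is also necessary. For every asymmetric noise law satisfying the same identifiability condition, and every choice of step size, the algorithm loses a power of $T$ on some two-dimensional design.

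**Keywords:** correntropy; online algorithm; heavy-tailed noise; linear functionals; minimax optimality; reproducing kernel Hilbert spaces

## 1. Introduction

A fitted regression function is usually used through its values, derivatives or integrals. When the responses contain outliers, each of these quantities should be estimated as accurately as it would be from clean data. The maximum correntropy criterion [1,2] is a popular tool for this purpose. It replaces the squared error by a bounded loss, so that very large residuals have almost no influence.

Let $X$ take values in a compact metric space $\mathcal X$, with law $\rho_{\mathcal X}$, and consider the model
$$Y=f_\rho(X)+\epsilon .$$
The conditional law $P_x$ of $\epsilon$ given $X=x$ need not have a mean. For a scaling parameter $\sigma>0$, MCC assigns the loss $\sigma^2(1-e^{-u^2/(2\sigma^2)})$ to a residual $u$. The derivative of this loss is
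$$\psi_\sigma(u)=u\,e^{-u^2/(2\sigma^2)} .$$

Let $K$ be a Mercer kernel on $\mathcal X$, normalized so that $K(x,x)\le1$, and let $\mathcal H_K$ be its RKHS. With $K_x=K(x,\cdot)$ we have $f(x)=\langle f,K_x\rangle_K$, and hence $\|f\|_\infty\le\|f\|_K$.

**Definition 1.** *For observations $(x_t,y_t)_{t=1}^T$ and a step size $\eta>0$, the online MCC iterates and their average are given by $f_1=0$ and*
$$f_{t+1}=f_t-\eta\,\psi_\sigma\big(f_t(x_t)-y_t\big)K_{x_t},\qquad \bar f_T=\frac1T\sum_{t=1}^Tf_t. \tag{1}$$

Wang and Hu [3] obtained convergence rates for the last iterate of (1), and Guo, Christmann and Shi [4] sharpened and extended them. Both papers assume bounded responses and let $\sigma$ grow like a power of $T$, so that each update is nearly a least squares update. Both control pointwise errors through the RKHS norm.

Robustness calls for a fixed $\sigma$. A positive fraction of the residuals may then fall in the concave part of the loss at all times. Moreover, the squared RKHS norm of the error can be of order $\eta^2T$, so for $\eta\gg T^{-1/2}$ this norm cannot show that the iterates stay near the target.

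In this work we show that (1) nevertheless behaves like least squares with bounded noise, in every direction, for step sizes up to order $1/\log T$. We deduce that $\bar f_T$ is optimal for each linear functional under each kernel and design. We then prove that, for noise independent of the input, this property characterizes symmetry.

## 2. Preliminaries and Main Results

Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$, and let $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm. Define
$$h_x(u)=\int\psi_\sigma(u-\epsilon)\,dP_x(\epsilon).$$
We use two assumptions, in which $R$ and $a_0$ are positive constants.

**(A)** $f_\rho\in\mathcal H_K$ with $\|f_\rho\|_K\le R$, and $h_x(u)/u\ge a_0$ for all $x\in\mathcal X$ and $0<|u|\le2R$.

**(S)** Every $P_x$ is symmetric about zero.

Assumption (A) is an identifiability condition of the kind used in [5]. It forces $h_x(0)=0$, so the noise is centered for the loss. Under (S), $f_\rho$ is the conditional mean whenever that exists. Lemma A1 verifies the condition on $h_x$ for **every** $\sigma>0$ when the noise is symmetric and unimodal. This covers Gaussian, Student, Cauchy and symmetric stable laws and their mixtures. The lemma also verifies the condition for any symmetric law once $\sigma$ exceeds an explicit constant.

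Fix inputs $x_1,\dots,x_T$ and put $a_t=h_{x_t}'(0)\in[a_0,1]$. For $\xi\in\mathbb R^T$, define the least squares recursion
$$\Phi_1(\xi)=0,\qquad \Phi_{t+1}(\xi)=\Phi_t(\xi)-\eta\big(a_t\Phi_t(\xi)(x_t)-\xi_t\big)K_{x_t}. \tag{2}$$
A *linear statistic* of a sequence $g=(g_t)_{t=1}^{T+1}$ in $\mathcal H_K$ is a map $S(g)=\sum_t\langle\phi_t,g_t\rangle_K$ with fixed $\phi_t\in\mathcal H_K$. Since (2) is linear, there is a *weight vector* $w\in\mathbb R^T$ such that $S(\Phi(\xi))=\langle w,\xi\rangle$ for all $\xi$. Finally, set $\zeta_t=\psi_\sigma(\epsilon_t)$.

**Theorem 1.** *Assume (A) and (S). Let $T\ge2$, let $x_1,\dots,x_T$ be any fixed points, and let $\epsilon_t\sim P_{x_t}$ be independent. There is a decomposition*
$$f_t-f_\rho=\Phi_t(\zeta)+\Delta_t+b_t,\qquad 1\le t\le T+1,$$
*and there are constants $c,C>0$ depending only on $a_0$, such that the following holds whenever $q\ge1$ and $\eta(q+\log T)\le c$.*

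*(i) For every linear statistic $S$ with weight vector $w$, with probability at least $1-e^{-q}$,*
$$|S(\Delta)|\le C\sqrt{\eta(q+\log T)}\;\sigma|w|\sqrt q. \tag{3}$$

*(ii) With probability at least $1-e^{-q}$,*
$$\|b_t\|_K^2+\frac{a_0\eta}{2}\sum_{s<t}b_s(x_s)^2\le2R^2\qquad\text{for all }t\le T+1. \tag{4}$$

Now let the sample be independent and identically distributed (i.i.d.). We measure the difficulty of estimating $\langle\phi,f_\rho\rangle_K$, for $\phi\in\mathcal H_K$, by a version of Donoho's modulus of continuity [6]:
$$\omega_\phi(\lambda)=\sup\Big\{\langle\phi,f\rangle_K:\ \|f\|_K^2+\lambda^{-1}\|f\|_\rho^2\le1\Big\}=\sqrt{\lambda\,\langle\phi,(L_K+\lambda I)^{-1}\phi\rangle_K}. \tag{5}$$
The choice $\phi=K_x$ corresponds to estimating $f_\rho(x)$.

**Theorem 2.** *Let the sample be i.i.d., let $T>16$ and $0<\alpha\le1/T$, and put $\lambda_\alpha=\log(1/\alpha)/T$.*

*(i) Assume (A) and (S). There are $c_*,C_*>0$ depending only on $a_0$ such that, with $\eta=c_*/\log(1/\alpha)$, every $\phi\in\mathcal H_K$ satisfies*
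$$\mathbb P\Big\{|\langle\phi,\bar f_T-f_\rho\rangle_K|>C_*(R+\sigma)\,\omega_\phi(\lambda_\alpha)\Big\}\le\alpha. \tag{6}$$

*(ii) Let $\epsilon$ be independent of $X$. Suppose that the Kullback–Leibler divergence between the laws of $\epsilon$ and $\epsilon+u$ is at most $\mathcal Iu^2$ for all $u$, as holds for Gaussian, Student and Cauchy noise. Then for every $K$, $\rho_{\mathcal X}$ and $\phi$, and every estimator $\hat\theta$, there is a target with $\|f_\rho\|_K\le R$ such that*
$$\mathbb P\Big\{|\hat\theta-\langle\phi,f_\rho\rangle_K|\ge\min\{R,(8\mathcal I)^{-1/2}\}\,\omega_\phi(\lambda_\alpha)\Big\}>\alpha .$$

The estimator in (ii) may use $\phi$, $\rho_{\mathcal X}$ and the noise law, whereas the step size in (i) uses only $a_0$ and $\alpha$. The next theorem shows that (6) fails for every asymmetric law.

**Theorem 3.** *Let $\epsilon$ be independent of $X$, satisfy the condition on $h_x$ in (A), and not be symmetric about zero. Let $K(x,x')=x\cdot x'$ on the unit disc of $\mathbb R^2$, and let $\phi=(0,1)$. There is $\gamma>0$ with the following property. For any step sizes $\eta=\eta(T)>0$, there are designs $\rho_{\mathcal X}$ supported on at most two points and targets with $\|f_\rho\|_K\le R$, both depending on $T$, such that*
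$$\mathbb P\Big\{|\langle\phi,\bar f_T-f_\rho\rangle_K|\ge T^{\gamma}\,\omega_\phi(T^{-1}\log T)\Big\}\longrightarrow1 .$$
*On the same designs, another estimator has error $O(\omega_\phi(T^{-1}\log T))$ with probability at least $1-1/T$, uniformly over $\|f_\rho\|_K\le R$.*

**Remark 1.** Suppose that $\epsilon$ is independent of $X$, and put $a=\mathbb E\psi_\sigma'(\epsilon)$ and $v=\mathbb E\psi_\sigma(\epsilon)^2$. Then $\Phi_t(\zeta)$ is the noise term of online least squares with step size $a\eta$ and bounded noise $\psi_\sigma(\epsilon_t)/a$. The standard deviation of $S(\Phi(\zeta))$ is $\sqrt v\,|w|$, so for $v>0$ the bound (3) controls a *relative* error. The term $b_t$ carries the effect of the starting point, and (4) is, up to constants, the energy inequality of noiseless least squares.

For linear MCC filters with non-Gaussian noise, an approximate steady-state analysis by Taylor expansion appears in [7]. Rigorous linearizations of stochastic gradient methods include [8] and, for constant step sizes, [9–11]. Those results concern finite-dimensional problems with strong convexity or contraction, and their constants depend on the contraction rate. An infinite-dimensional RKHS has no such rate, because $L_K$ is compact. Theorem 1 involves no spectral quantity and no condition on the inputs.

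**Remark 2.** Under the source condition $f_\rho\in L_K^r(L^2_{\rho_{\mathcal X}})$ with $r>1/2$, the squared pointwise error in [3] is $O(T^{-(2r-1)/(2r+1)})$. In [4] it is $O(T^{-(2r-1)/(2r+\beta)})$ when $\mathrm{Tr}(L_K^\beta)<\infty$. Both exponents vanish at $r=1/2$, which is the case treated here.

Batch and distributed versions of robust gradient descent are studied in [12,13]. For fixed $\sigma$ and mixtures of symmetric stable noise, [14] bounds the $L^2$ error of a global empirical optimizer. For convex losses, $L^2$ rates of penalized estimators are given in [15]. To our knowledge, no bound of the form (6) has been established for a nonconvex robust kernel method.

**Remark 3.** Theorem 2 also gives optimal uniform bounds. Suppose that $\mathcal X\subset\mathbb R^n$ and that $K$ is Hölder continuous, and put $\kappa=\sup_x\|K_x\|_K$. For some $m$, the set $\{K_x\}$ has a $\kappa T^{-2}$-net with at most $T^m$ points. Apply (6) on this net with $\alpha=T^{-m-1}$. The discretization error is absorbed, because $\|\bar f_T-f_\rho\|_K\le R+\sigma T$ and $\omega_\phi(\lambda)^2\ge\lambda\|\phi\|_K^2/(1+\lambda)$. Thus, with probability at least $1-1/T$,
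$$\|\bar f_T-f_\rho\|_\infty=O\Big(\sup_x\omega_{K_x}(T^{-1}\log T)\Big).$$
For the Sobolev space $H^s([0,1]^n)$ with integer $s>n/2$ and a design density bounded above and below, $\omega_{K_x}(\lambda)^2=O(\lambda^{1-n/(2s)})$ [15, Example K4]. The uniform error is then $O((T^{-1}\log T)^{(2s-n)/(4s)})$, even under Cauchy noise.

For least squares, averaging with large steps was analyzed in $L^2$ in [16]. The sup-norm theory of [17] assumes Gaussian noise, uniformly bounded eigenfunctions and polynomial eigenvalue decay.

**Remark 4.** The failure in Theorem 3 is not caused by a miscentered loss, since $h_x(0)=0$. Instead, fluctuations in a well-observed direction create a drift that accumulates in a poorly observed one. Related biases are known for batch robust regression with asymmetric errors [18] and for constant step sizes [9].

Symmetry can be restored when $\epsilon$ is independent of $X$. Run (1) on disjoint pairs of observations, with features $(K_x-K_{x'})/2$ and responses $(y-y')/2$, as in minimum error entropy methods [19]. Our proofs use only that the features lie in the unit ball of $\mathcal H_K$. By Lemma A1(i), the bound (6) therefore holds for **any** noise law and a sufficiently large fixed $\sigma$. Here $T$ counts pairs, and $\|f\|_\rho^2$ in (5) is replaced by $\frac12\mathrm{Var}f(X)$.

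These results have three limitations. The target must lie in $\mathcal H_K$. The inputs in Theorem 1 may not be chosen using past noise. At a fixed confidence level, (6) is optimal only up to a factor $\sqrt{\log T}$.

## 3. Proofs of Main Results

Dividing $y_t$, $f_t$, $f_\rho$ and $R$ by $\sigma$ leaves $\eta$ and $a_0$ unchanged, so we take $\sigma=1$. The function $\psi=\psi_1$ is odd, with $|\psi|\le1$, $|\psi'|\le1$ and $|\psi''|\le2$. Until Theorem 1 is proved, the inputs are fixed and $h_t=h_{x_t}$. We write $\mathbb E_{t-1}$ for conditional expectation given the first $t-1$ observations, and $\mathbf e_t$ for the standard basis vectors of $\mathbb R^T$.

Define a deterministic, strictly lower triangular matrix $B$ by $(B\xi)_t=\Phi_t(\xi)(x_t)$. The first lemma is a form of the $H^\infty$ property of the least mean squares filter [20].

**Lemma 1.** *If $\eta\le1$, then $\|B\|\le1/a_0$, and every row and column of $B$ has Euclidean norm at most $\sqrt{\eta/a_0}$.*

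**Proof.** Put $u=B\xi$. Since $\eta K(x_t,x_t)\le1/a_t$, the recursion (2) gives
$$\|\Phi_{t+1}\|_K^2-\|\Phi_t\|_K^2\le-2\eta u_t(a_tu_t-\xi_t)+\frac{\eta}{a_t}(a_tu_t-\xi_t)^2=\eta\Big(\frac{\xi_t^2}{a_t}-a_tu_t^2\Big).$$
Summation yields $a_0|u|^2\le|\xi|^2/a_0$ and $u_t^2\le\|\Phi_t\|_K^2\le\eta|\xi|^2/a_0$. These are the bounds on the operator norm and on the rows. For $\xi=\mathbf e_s$ we have $\Phi_{s+1}=\eta K_{x_s}$, and summing over $t>s$ gives $\eta a_0|B\mathbf e_s|^2\le\eta^2$. □

Let $g_t$ be the error that the algorithm would make if it were started at $f_\rho$:
$$g_1=0,\qquad g_{t+1}=g_t-\eta\,\psi\big(g_t(x_t)-\epsilon_t\big)K_{x_t}.$$
The decomposition in Theorem 1 is defined by
$$\Delta_t=g_t-\Phi_t(\zeta),\qquad b_t=f_t-f_\rho-g_t.$$
Put $N_t(u,\epsilon)=a_tu-\psi(u-\epsilon)-\psi(\epsilon)$, and let $N$ be the vector with entries $N_t(g_t(x_t),\epsilon_t)$. Comparison with (2) shows that
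$$g_t=\Phi_t(\zeta+N),\qquad S(\Delta)=\langle w,N\rangle. \tag{7}$$
We have $N_t(0,\epsilon)=0$, and the first two $u$-derivatives of $N_t$ are bounded by $2$. Also, $\mathbb EN_t(u,\epsilon_t)=a_tu-h_t(u)$, whose derivative is at most $2|u|$ in absolute value.

We now localize (7). For $0<\delta\le1/8$, let $\chi$ be the odd function with $\chi'(u)=\min\{1,(2-|u|/\delta)_+\}$. Then $\chi(u)=u$ on $[-\delta,\delta]$ and $|\chi|\le2\delta$. Define
$$F_t(u,\epsilon)=N_t(\chi(u),\epsilon),\qquad m_t(u)=\mathbb EF_t(u,\epsilon_t).$$
With derivatives and Lipschitz constants taken in $u$,
$$|F_t|\le4\delta,\quad |F_t'|\le2,\quad \mathrm{Lip}(F_t')\le3/\delta,\quad |m_t'|\le4\delta,\quad \mathrm{Lip}(m_t')\le6. \tag{8}$$
Let $u\in\mathbb R^T$ solve the triangular system
$$u=B(\zeta+F),\qquad F=\big(F_t(u_t,\epsilon_t)\big)_{t=1}^T. \tag{9}$$
Each $u_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. If $\max_t|u_t|\le\delta$, then induction on $t$ gives $u_t=g_t(x_t)$ and $F=N$.

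Equation (9) is a feedback loop, a familiar viewpoint in adaptive filtering [21]. Its gain need not be smaller than one. The key observation is that the gain of *two* passes around the loop is small with high probability.

For $\epsilon,\epsilon'\in\mathbb R^T$, let $u^{(t)}$ solve (9) with $\epsilon_t$ replaced by $\epsilon_t'$, and define the matrix $D$ by $D_{st}=u_s^{(t)}-u_s$. Put $A=6/a_0^2$ and $c_0=a_0^3/4608$.

**Proposition 1.** *Suppose that*
$$24A^2\eta\le\delta\le a_0^2/32. \tag{10}$$
*There is a set $\mathcal A\subset\mathbb R^T$ with $\mathbb P\{\epsilon\notin\mathcal A\}\le2Te^{-c_0/\eta}$ such that, for all $\epsilon\in\mathcal A$ and all $\epsilon'$, we have $\|D\|\le4A$, and every row and column of $D$ has Euclidean norm at most $4A\sqrt\eta$.*

**Proof.** Let $\Lambda=\mathrm{diag}(F_t'(u_t,\epsilon_t))$ and $\bar\Lambda=\mathrm{diag}(m_t'(u_t))$. The diagonal entries $\nu_t$ of $\Lambda-\bar\Lambda$ are martingale differences bounded by $3$, and
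$$B(\Lambda-\bar\Lambda)B=\sum_t\nu_tM_t,\qquad M_t=B\mathbf e_t\mathbf e_t^\top B.$$
By Lemma 1,
$$\sum_tM_tM_t^\top\preceq\frac\eta{a_0}BB^\top,\qquad \sum_tM_t^\top M_t\preceq\frac\eta{a_0}B^\top B,$$
so both sums have norm at most $\eta/a_0^3$. By Lemma A2, the set $\mathcal A=\{\|B(\Lambda-\bar\Lambda)B\|\le1/8\}$ has the required probability.

Fix $\epsilon\in\mathcal A$. Since $\|B\bar\Lambda B\|\le4\delta/a_0^2\le1/8$, we have $\|B\Lambda B\|\le1/4$. As $\|\Lambda\|\le2$, both $(B\Lambda)^2$ and $(\Lambda B)^2$ have norm at most $1/2$. The identity $(I-M)^{-1}=(I+M)(I-M^2)^{-1}$ then bounds the norms of $(I-B\Lambda)^{-1}$ and $(I-\Lambda B)^{-1}$ by $2(1+2/a_0)\le6/a_0$. Consider the strictly lower triangular matrix
$$J=(I-B\Lambda)^{-1}B=B(I-\Lambda B)^{-1}.$$
By Lemma 1, $\|J\|\le A$. The first expression for $J$ bounds its column norms by $A\sqrt\eta$, and the second gives the same bound for its rows.

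Subtract the systems for $u^{(t)}$ and $u$, noting that $D_{tt}=0$. Taylor's formula and (8) give $D=B(\Lambda D+\Gamma+Q)$, where $\Gamma$ is diagonal and
$$|\Gamma_{tt}|=\big|\psi(\epsilon_t')+F_t(u_t,\epsilon_t')-\psi(\epsilon_t)-F_t(u_t,\epsilon_t)\big|\le3,\qquad |Q_{st}|\le\frac3{2\delta}D_{st}^2.$$
Hence $D=J(\Gamma+Q)$.

Let $Q^{[n]}$ and $D^{[n]}$ be obtained by setting all rows after the $n$-th to zero. We show by induction that all absolute row and column sums of $Q^{[n]}$ are at most $1$. This is trivial for $n=0$.

Assume it for $n-1$, and put $M=\Gamma+Q^{[n-1]}$. The absolute row and column sums of $M$ are at most $4$, so $\|M\|\le4$ by Schur's test. Because $J$ is strictly lower triangular, $D$ and $JM$ have the same first $n$ rows. Each row of $JM$ has norm at most $A\sqrt\eta\,\|M\|\le4A\sqrt\eta$, and each column satisfies
$$|JM\mathbf e_t|\le\sum_s|M_{st}|\,|J\mathbf e_s|\le4A\sqrt\eta.$$
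The rows and columns of $D^{[n]}$ therefore have norm at most $4A\sqrt\eta$. Consequently, the absolute row and column sums of $Q^{[n]}$ are at most $24A^2\eta/\delta\le1$. This closes the induction.

Taking $n=T$ gives the row and column bounds for $D$, and also $\|D\|\le\|J\|\,\|\Gamma+Q\|\le4A$. □

We next apply a concentration inequality with respect to the noise vector. Sensitivity to the noise was used in a related way for batch convex M-estimators in [22]. This is the only step that needs (S).

**Proposition 2.** *Assume (S) and (10). Let $p\ge1$ satisfy $64pT^2e^{2p-c_0/\eta}\le1$. Then for every $w\in\mathbb R^T$,*
$$\mathbb P\big\{|\langle w,F\rangle|>60A\delta|w|\sqrt p\big\}\le4e^{-p}.$$

**Proof.** We may assume $|w|=1$. Put $Z=\sum_sw_sm_s(u_s)$. The difference $\langle w,F\rangle-Z$ is a sum of martingale differences bounded by $8\delta|w_s|$. By Azuma's inequality, its absolute value exceeds $8\delta\sqrt{2p}$ with probability at most $2e^{-p}$.

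Since $F_t(-u,-\epsilon)=-F_t(u,\epsilon)$, the solution of (9) is an odd function of the noise vector. By (S), each $m_t$ is odd and the noise vector is symmetric. Hence $Z$ has a symmetric law.

Let $Z^{(t)}$ be the value of $Z$ after $\epsilon_t$ is replaced by $\epsilon_t'$. By (8),
$$\big(Z^{(t)}-Z\big)_{t=1}^T=(\bar\Lambda D+\tilde Q)^\top w,\qquad |\tilde Q_{st}|\le3D_{st}^2.$$
For $\epsilon\in\mathcal A$, Proposition 1 and Schur's test give $\|\bar\Lambda D\|\le16A\delta$ and $\|\tilde Q\|\le48A^2\eta\le2\delta$. Thus
$$\sum_t(Z^{(t)}-Z)^2\le(18A\delta)^2\qquad\text{on }\mathcal A.$$
Lemma A3 yields $\mathbb P\{|Z|\ge18A\delta\sqrt{8p}\}\le2e^{-p}$. Since $A\ge6$, we have $18\sqrt8A+8\sqrt2\le60A$, and the claim follows. □

The next lemma controls the effect of the starting point.

**Lemma 2.** *Let $\eta\le a_0/4$. The probability that $\max_{t\le T}|g_t(x_t)|\le a_0/4$ while (4) fails is at most $e^{-a_0/(16\eta)}$.*

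**Proof.** Put $\beta_t=b_t(x_t)$, and let $E_t$ be the left side of (4). Then $E_1\le R^2$ and
$$b_{t+1}=b_t-\eta\tau_t\beta_tK_{x_t},\qquad \tau_t=\int_0^1\psi'\big(g_t(x_t)+s\beta_t-\epsilon_t\big)\,ds\in[-1,1].$$
It follows that $E_{t+1}-E_t\le-\eta\beta_t^2(2\tau_t-\eta-a_0/2)$.

Suppose that $E_t\le2R^2$ and $|g_t(x_t)|\le a_0/4$. Both conditions are determined by $\epsilon_1,\dots,\epsilon_{t-1}$. Then $\beta_t^2\le2R^2$, and (A) together with $|h_t''|\le2$ gives
$$\mathbb E_{t-1}\tau_t\ge\int_0^1h_t'(s\beta_t)\,ds-2|g_t(x_t)|\ge a_0/2.$$
Take $\theta=a_0/(16\eta R^2)$. By Hoeffding's lemma,
$$\mathbb E_{t-1}e^{\theta(E_{t+1}-E_t)}\le\exp\big(-\theta\eta a_0\beta_t^2/4+2\theta^2\eta^2\beta_t^4\big)\le1.$$
So $e^{\theta E_t}$, stopped when either condition first fails, is a supermartingale. By the maximal inequality, it exceeds $e^{2\theta R^2}$ with probability at most $e^{-\theta R^2}$. □

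**Proof of Theorem 1.** Set $p=q+\log(12T)$, so that $p\le4(q+\log T)$, and let $\delta=3\sqrt{\eta p/a_0}$. If $c$ is small enough in terms of $a_0$, then (10) holds, $60A\delta\le1$, and $5p\le c_0/\eta$. The last inequality implies the condition of Proposition 2 at every level between $1$ and $p$.

The variables $\zeta_t$ are independent, centered and bounded by $1$. Apply Hoeffding's inequality and Proposition 2 to each row of $B$. By (9) and Lemma 1,
$$\max_t|u_t|\le\sqrt{\eta/a_0}\,\big(\sqrt{2p}+\sqrt p\big)\le\delta$$
outside an event of probability at most $6Te^{-p}=e^{-q}/2$. When this bound holds, $u_t=g_t(x_t)$ for all $t$, and (7) gives $S(\Delta)=\langle w,F\rangle$.

Proposition 2 at level $q+3\le p$ now proves (3), since $4e^{-q-3}\le e^{-q}/2$. Part (ii) follows from Lemma 2, since $\eta\le\delta\le a_0/4$ and $e^{-a_0/(16\eta)}\le e^{-q}/2$. □

From now on the sample is i.i.d. Put $\omega=\omega_\phi(1/(\eta T))$. For any $T$ functions $p_t\in\mathcal H_K$, (5) and the Cauchy–Schwarz inequality give
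$$\frac1T\sum_t|\langle\phi,p_t\rangle_K|\le\omega\Big(\max_t\|p_t\|_K^2+\eta\sum_t\|p_t\|_\rho^2\Big)^{1/2}. \tag{11}$$

**Lemma 3.** *Let $\eta\le1$, and let $w$ be the weight vector of $S(g)=T^{-1}\sum_{t\le T}\langle\phi,g_t\rangle_K$. With probability at least $1-Te^{-1/\eta}$,*
$$|w|^2\le48\,\eta\,\omega^2/a_0^2.$$

**Proof.** Assume $\phi\ne0$. Define the adjoint recursion
$$p_T=0,\qquad p_{t-1}=p_t-\eta a_tp_t(x_t)K_{x_t}+\phi/T,\qquad t=T,\dots,1.$$
By (2),
$$\langle p_t,\Phi_{t+1}\rangle_K-\langle p_{t-1},\Phi_t\rangle_K=\eta\xi_tp_t(x_t)-T^{-1}\langle\phi,\Phi_t\rangle_K.$$
Summation shows that $w_t=\eta p_t(x_t)$. Moreover,
$$\|p_{t-1}\|_K^2-\frac2T\langle\phi,p_{t-1}\rangle_K\le\|p_{t-1}-\phi/T\|_K^2\le\|p_t\|_K^2-\eta a_0p_t(x_t)^2.$$
Let $U$ be the larger of $\max_t\|p_t\|_K^2$ and $\eta a_0\sum_{t=1}^Tp_t(x_t)^2$. Summing the last display and using (11), we obtain
$$U\le\frac2T\sum_{t=0}^{T-1}|\langle\phi,p_t\rangle_K|\le2\omega\Big(2U+\eta\sum_{t=1}^T\|p_t\|_\rho^2\Big)^{1/2}, \tag{12}$$
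where we also used $\eta\|p_0\|_\rho^2\le U$.

The function $p_t$ depends only on $x_{t+1},\dots,x_T$, so Lemma A4 applies in reversed time. Use it with $M=j^2\|\phi\|_K^2/T^2$ for $j=1,\dots,T$. Since $\|\phi\|_K/T\le\max_t\|p_t\|_K\le\|\phi\|_K$, one of these values satisfies $\max_t\|p_t\|_K^2\le M\le4U$. Hence, with probability at least $1-Te^{-1/\eta}$,
$$\eta\sum_{t=1}^T\|p_t\|_\rho^2\le2U/a_0+8U.$$
Then (12) gives $U\le48\omega^2/a_0$. Finally, $|w|^2\le\eta U/a_0$. □

**Proof of Theorem 2.** (i) Take $c_*=\min\{c,1\}/3$ and $q=\log(1/\alpha)+2$, so that $\eta(q+\log T)\le\min\{c,1\}$. Apply Theorem 1 conditionally on the inputs, with the statistic $S$ of Lemma 3. Then
$$\langle\phi,\bar f_T-f_\rho\rangle_K=\langle w,\zeta\rangle+S(\Delta)+S(b).$$
Hoeffding's inequality, (3) and Lemma 3 bound the first two terms by
$$(\sqrt2+C)|w|\sqrt q\le7(\sqrt2+C)\,\omega/a_0.$$

The function $b_t$ depends only on the first $t-1$ observations. By (4) and Lemma A4 with $M=2R^2$,
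$$\eta\sum_{t\le T}\|b_t\|_\rho^2\le8R^2/a_0+4R^2.$$
So (11) gives $|S(b)|\le R\,\omega\sqrt{14/a_0}$.

The total failure probability of these bounds is at most $4e^{-q}+(T+1)e^{-1/\eta}\le\alpha$. By (5), $\omega=\omega_\phi(\lambda_\alpha/c_*)\le c_*^{-1/2}\omega_\phi(\lambda_\alpha)$, and (6) follows.

(ii) We use the standard two-point argument. Let $f_*$ attain the supremum in (5) at $\lambda_\alpha$, and put $\varkappa=\min\{R,(8\mathcal I)^{-1/2}\}$. The targets $\pm\varkappa f_*$ have norm at most $R$, and the functional takes the values $\pm\varkappa\,\omega_\phi(\lambda_\alpha)$ on them. The corresponding sample laws $\mathbb P_\pm$ have divergence
$$\mathrm{KL}\le4\mathcal I\varkappa^2T\|f_*\|_\rho^2\le\tfrac12\log(1/\alpha).$$
The Bretagnolle–Huber inequality [23, Lemma 2.6] states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. With $E=\{\hat\theta<0\}$, one of the two probabilities is at least $\sqrt\alpha/4>\alpha$. □

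**Proof of Theorem 3.** Write $h=h_x$, $a=h'(0)>0$ and $v=\mathbb E\psi(\epsilon)^2>0$. Let $P$ and $\check P$ be the laws of $\epsilon$ and $-\epsilon$. The even part of $h$ is
$$h_e=\tfrac12\,\psi*(P-\check P).$$
It is not identically zero, because $P\ne\check P$ and the Fourier transform of $\psi$ vanishes only at the origin. It is real analytic, and $h_e(0)=0$. Hence $h_e(u)=c_ku^{2k}+O(u^{2k+2})$ for some $k\ge1$ and $c_k\ne0$. Put
$$\mu=T^{-1/(3k+3)},\qquad \lambda=T^{-1}\log T,\qquad \gamma=\frac1{6k+7}.$$
We identify $\mathcal H_K$ with $\mathbb R^2$. All estimates below are uniform in $\eta$.

*Case 1: $\eta<2\mu$.* Take $x_t=(0,s)$ with $s^2=1/(16\mu T)$, and $f_\rho=(0,R)$. Then $f_t=(0,\theta_t)$, where
$$\theta_{t+1}=\theta_t-\eta s\,\psi\big(s(\theta_t-R)-\epsilon_t\big).$$
The conditional mean of an increment is at most $\eta s^2|\theta_t-R|$ in absolute value, and $\eta s^2T\le1/8$. The martingale part has total variance at most $\eta^2s^2T\le\mu$. By Doob's inequality,
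$$\max_t|\theta_t|\le\tfrac18\big(\max_t|\theta_t|+R\big)+o_{\mathbb P}(1).$$
So the error is at least $R/2$ with probability tending to one. On the other hand, $\omega_\phi(\lambda)^2=\lambda/(s^2+\lambda)\le16\mu\log T$. This proves the lower bound in Case 1.

*Case 2: $\eta\ge2\mu$.* Take $f_\rho=0$ and $x_t=(\varsigma_t\sqrt{\mu/\eta},\,s)$, where the $\varsigma_t$ are independent uniform signs and $s^2=\mu^{k+1}/(\eta T)$. These points lie in the unit disc. Write $f_t=(f_t^{(1)},f_t^{(2)})$, and put
$$\xi_t=\sqrt{\mu/\eta}\,f_t^{(1)},\qquad \vartheta_t=sf_t^{(2)},\qquad \Psi_t=\psi(\varsigma_t\xi_t+\vartheta_t-\epsilon_t).$$
Then $|\vartheta_t|\le\eta s^2T=\mu^{k+1}$ and $\xi_{t+1}=\xi_t-\mu\varsigma_t\Psi_t$. In particular,
$$\xi_{t+1}^2-\xi_t^2=-2\mu\varsigma_t\xi_t\Psi_t+\mu^2\Psi_t^2. \tag{13}$$

Fix $d\in(0,1]$ so small that, for $|u|\le2d$,
$$h'(u)\ge a/2,\qquad \mathbb E\psi(u-\epsilon)^2\ge v/2,\qquad h_e(u)/c_k\ge u^{2k}/2.$$
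For large $T$ we have $|\vartheta_t|\le d$. Since $\mathbb E_{t-1}[\varsigma_t\Psi_t]=\frac12\big(h(\vartheta_t+\xi_t)-h(\vartheta_t-\xi_t)\big)$, the condition $|\xi_t|\le d$ implies
$$\tfrac a2\xi_t^2\le\mathbb E_{t-1}[\varsigma_t\xi_t\Psi_t]\le\xi_t^2,\qquad \mathbb E_{t-1}\Psi_t^2\ge v/2. \tag{14}$$

We first show that $\xi_t$ stays small. Let $\theta=a/(4\mu)$. When $|\xi_t|\le d$, (13), (14) and Hoeffding's lemma give
$$\mathbb E_{t-1}e^{\theta\xi_{t+1}^2}\le\exp\big((1-a\mu/2)\theta\xi_t^2+a\mu/4\big).$$
Put $V_t=\mathbb E\big[e^{\theta\xi_t^2}\mathbf 1\{\max_{j<t}|\xi_j|\le d\}\big]$. Jensen's inequality yields $V_{t+1}\le e^{a\mu/4}V_t^{1-a\mu/2}$, so $V_t\le e^{1/2}$ by induction. Therefore
$$\mathbb P\big\{\max_{t\le T}|\xi_t|>d\big\}\le2Te^{-\theta d^2}\to0.$$

Next we bound the average of $\xi_t^2$ from below. Sum (13) over $t\le n=\lfloor T/2\rfloor$. The martingale part, restricted to the times with $|\xi_t|\le d$, has variance at most $9\mu^2T$. On the event $\max_t|\xi_t|\le d$, (14) thus gives
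$$1\ge\xi_{n+1}^2\ge-2\mu\sum_{t\le n}\xi_t^2+\frac{n\mu^2v}2-O_{\mathbb P}(\mu\sqrt T).$$
Since $\mu\sqrt T\to\infty$, we have $n^{-1}\sum_{t\le n}\xi_t^2\ge\mu v/8$ with probability tending to one. On the same event, all the numbers $h_e(\xi_t)/c_k$ are nonnegative. By Jensen's inequality,
$$\Big|\sum_{t\le T}\Big(1-\frac tT\Big)h_e(\xi_t)\Big|\ge\frac{|c_k|}4\sum_{t\le n}\xi_t^{2k}\ge\frac{|c_k|}4\,n\Big(\frac{\mu v}8\Big)^k. \tag{15}$$

Finally,
$$\langle\phi,\bar f_T\rangle_K=-\eta s\sum_{t\le T}\Big(1-\frac tT\Big)\Psi_t,\qquad |\mathbb E_{t-1}\Psi_t-h_e(\xi_t)|\le\mu^{k+1}.$$
Replacing $h_e(\xi_t)$ by $\Psi_t$ in (15) therefore changes the sum by at most $T\mu^{k+1}+O_{\mathbb P}(\sqrt T)=o_{\mathbb P}(T\mu^k)$. So there is $c'>0$ such that, with probability tending to one,
$$|\langle\phi,\bar f_T-f_\rho\rangle_K|\ge c'\eta sT\mu^k=c'\sqrt{\eta T}\,\mu^{(3k+1)/2}\ge c'\mu^{-1/2}.$$
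Since $\omega_\phi(\lambda)\le1$, this proves the lower bound in Case 2.

*Attainability.* In Case 2 we have $s^2\le\lambda$, so $\omega_\phi(\lambda)^2\ge1/2$ and the zero estimator suffices. In Case 1, let $\hat\theta$ minimize $|\sum_t\psi(s\theta-y_t)|$ over $|\theta|\le R$. Since $\psi$ has bounded variation, the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\sup_u\Big|\frac1T\sum_t\psi(u-\epsilon_t)-h(u)\Big|=O(\sqrt\lambda)$$
with probability at least $1-1/T$. By (A), the error of $\hat\theta$ is then $O(\sqrt\lambda/s)$. This is $O(\omega_\phi(\lambda))$, because $s^2\ge\lambda$ for large $T$. □

## Appendix A. Useful Lemmas

**Lemma A1.** *The condition on $h_x$ in (A) holds in each of the following cases.*

*(i) $\sigma\ge8R$, and for every $x$ we have $h_x(0)=0$ and $P_x\{|\epsilon|\le\sigma/4\}\ge1/2$. One may take $a_0=1/10$.*

*(ii) Every $P_x$ is symmetric and unimodal, with $P_x\{|\epsilon|\le M\}\ge p>0$. For any $\sigma>0$, one may take $a_0=\frac p2\exp\big(-2(R^2+M^2/p^2)/\sigma^2\big)$.*

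**Proof.** Take $\sigma=1$. For (i), $\psi'\ge0.66$ on $[-1/2,1/2]$ and $\psi'\ge-0.45$ everywhere. Hence $h_x'\ge1/10$ on $[-2R,2R]$.

For (ii), by Khinchin's representation, $\epsilon$ is uniform on $[-\Theta,\Theta]$ given some random $\Theta\ge0$. Integrating $\psi$ over this interval gives
$$\frac{h_x(u)}u=\mathbb E\Big[e^{-(u^2+\Theta^2)/2}\,\frac{\sinh(u\Theta)}{u\Theta}\Big]\ge e^{-u^2/2}\,\mathbb Ee^{-\Theta^2/2}.$$
Also $p\le P_x\{|\epsilon|\le M\}\le\mathbb P\{\Theta\le2M/p\}+p/2$, which gives the stated constant. □

The next lemma is the matrix Azuma inequality [24, Theorem 7.1], applied to self-adjoint dilations.

**Lemma A2.** *Let $M_1,\dots,M_T$ be fixed $T\times T$ matrices such that $\sum_tM_tM_t^\top$ and $\sum_tM_t^\top M_t$ have norm at most $V$. If $\nu_t$ are real martingale differences with $|\nu_t|\le b$, then for $s>0$,*
$$\mathbb P\Big\{\Big\|\sum_t\nu_tM_t\Big\|\ge s\Big\}\le2T\exp\Big(-\frac{s^2}{8b^2V}\Big).$$

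**Lemma A3.** *Let $Z$ be a function of independent variables $\epsilon_1,\dots,\epsilon_T$, and suppose that $Z$ has a symmetric law. Let $Z^{(t)}$ be its value when $\epsilon_t$ is replaced by $\epsilon_t'$. Suppose that $\sum_t(Z^{(t)}-Z)^2\le V$ for all $\epsilon\in\mathcal A$ and all $\epsilon'$, where $V>0$. If $p>0$ and $32pTe^{2p}\,\mathbb P\{\epsilon\notin\mathcal A\}\le1$, then*
$$\mathbb P\big\{|Z|\ge\sqrt{8Vp}\big\}\le2e^{-p}.$$

**Proof.** Put $s=\sqrt{8Vp}$, and let $W$ be $Z$ clipped to $[-s,s]$. Then $\mathbb EW=0$, and clipping does not increase differences. Let $\epsilon'$ be an independent copy of $\epsilon$. The modified logarithmic Sobolev inequality [25, Theorem 6.15] gives, for $\theta\ge0$,
$$\mathbb E[\theta We^{\theta W}]-\mathbb Ee^{\theta W}\log\mathbb Ee^{\theta W}\le\theta^2\,\mathbb E\Big[e^{\theta W}\sum_t(W-W^{(t)})_+^2\Big].$$
For $\theta\le s/(4V)$ we have $\theta s\le2p$. Since $\mathbb Ee^{\theta W}\ge1$, the right side is then at most
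$$\theta^2\big(V\,\mathbb Ee^{\theta W}+4Ts^2e^{2p}\,\mathbb P\{\epsilon\notin\mathcal A\}\big)\le2V\theta^2\,\mathbb Ee^{\theta W}.$$
Thus the derivative of $\theta^{-1}\log\mathbb Ee^{\theta W}$ is at most $2V$, and $\mathbb Ee^{\theta W}\le e^{2V\theta^2}$ on this range. Markov's inequality at $\theta=s/(4V)$ gives $\mathbb P\{Z\ge s\}=\mathbb P\{W\ge s\}\le e^{-p}$. The lower tail follows by symmetry. □

**Lemma A4.** *Let $(\mathcal G_t)$ be a filtration. Suppose that $x_t\sim\rho_{\mathcal X}$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$, and that $p_t\in\mathcal H_K$ is $\mathcal G_{t-1}$-measurable. Fix $M,\eta>0$. Outside an event of probability at most $e^{-1/\eta}$, the bound $\max_{t\le T}\|p_t\|_K^2\le M$ implies*
$$\eta\sum_{t\le T}\|p_t\|_\rho^2\le2\eta\sum_{t\le T}p_t(x_t)^2+2M.$$

**Proof.** Put $W_t=M^{-1}p_t(x_t)^2\,\mathbf 1\{\|p_t\|_K^2\le M\}\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
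$$\mathbb E\exp\Big(\sum_{t\le T}\big(\tfrac12\mathbb E[W_t\mid\mathcal G_{t-1}]-W_t\big)\Big)\le1.$$
By Markov's inequality, the exponent is at most $1/\eta$ with probability at least $1-e^{-1/\eta}$. Multiplying by $2M\eta$ gives the claim. □
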